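# One-Pass Posterior Sampling for Regular Log-Concave Models: A Cubic Threshold for Near-Linear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent fits a $d$-dimensional model while reading each observation once and storing a few vectors. Stochastic gradient MCMC aims to give Bayesian inference the same economy. However, it is biased at a fixed step size, and the known corrections return to the data. We ask whether returning is necessary. For i.i.d. observations and smooth, well-conditioned log-concave models with light-tailed derivatives, it is not, once the sample size $n$ exceeds $d^3\,\mathrm{polylog}(n/\delta)$. We give a one-pass sampler that, with high probability over the stream, is within total variation $\delta$ of the exact posterior. It stores $\mathrm{polylog}(n/\delta)$ vectors and observations. It needs neither conjugacy nor knowledge of the Fisher information. We also prove that the exponent 3 cannot be lowered. For logistic regression with Gaussian classes, fixed $\alpha>0$, large $d$ and $d^{1+\alpha}\le n\le d^3$, every one-pass sampler with expected error $1/n$ needs $d^{5/2-\alpha}/\sqrt n$ bits.

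## 1. Introduction

Stochastic gradient Langevin dynamics (Welling & Teh, 2011) and stochastic gradient Hamiltonian Monte Carlo (SGHMC) (Chen, Fox & Guestrin, 2014) sample from a posterior using only minibatch gradients. SGHMC was motivated by both massive and streaming datasets, and its authors asked whether sampling can be made as economical as stochastic optimization. Their method uses friction to offset gradient noise and accepts some bias, because a Metropolis-Hastings correction would need all of the data.

For stored datasets, this bias can now be removed. There are subsampling methods with the correct invariant law (Maclaurin & Adams, 2014; Bierkens et al., 2019; Cornish et al., 2019). Light-tailed stochastic gradients also permit error $\delta$ at a cost polylogarithmic in $1/\delta$ (Chen et al., 2026). These methods draw fresh subsamples from the dataset as they run. The online sampler of Lee et al. (2019) likewise retains all past observations.

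Methods that discard the data instead maintain an approximation. This may be a factorized law (Opper, 1998; Broderick et al., 2013; Manoel et al., 2017), or a degree-$k$ polynomial log-likelihood with order $d^k$ coefficients (Huggins et al., 2017). Some loss might seem unavoidable. Under regularity conditions, only exponential families have sufficient statistics of fixed dimension (Koopman, 1936), and even a Gaussian approximation has order $d^2$ parameters.

In this paper, we show that drawing a sample can take far less memory than describing the posterior. For regular log-concave models and $n\ge d^3\,\mathrm{polylog}(n/\delta)$, we sample to accuracy $\delta$ in one pass. Time and memory are those of stochastic gradient descent, up to logarithmic factors. The sampler builds Gaussian proposals without forming their covariance. It then corrects them with a random sketch that gives an unbiased, nearly bounded estimate of the full-data energy.

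We also show that the cubic sample size is necessary. Existing memory lower bounds concern learning a parameter (Raz, 2016; Sharan et al., 2019; Dudeja & Hsu, 2022) or solving a linear algebra problem (Dagan et al., 2019). In our example, a running mean already estimates the parameter at rate $\sqrt{d/n}$, so the obstruction comes from sampling. Together, the two results determine when one pass and near-linear memory suffice for high-accuracy Bayesian logistic regression: the threshold is $n=d^{3\pm o(1)}$. To our knowledge, neither direction was previously known.

## 2. Posterior Sampling from a Stream

Suppose $x_1,x_2,\dots$ are i.i.d. from an unknown law, which need not belong to the model. Write $\ell(\theta;x)$ for the negative log-likelihood and $\ell_0(\theta)$ for the negative log-prior. The posterior at time $n$ is
$$
\pi_n(\theta)\propto e^{-U_n(\theta)},\qquad U_n(\theta)=\ell_0(\theta)+\sum_{i\le n}\ell(\theta;x_i),\qquad \theta\in\mathbb R^d .
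$$

A *one-pass sampler* updates a state as each observation arrives, and produces its output from that state. Its *error* at time $n$ is
$$
\mathrm{TV}\big(\mathrm{Law}(\text{output}\mid x_1,\dots,x_n),\ \pi_n\big).
$$
Here the ordered stream is fixed, and only the sampler's own randomness is averaged.

A sampler *uses $S$ bits* if its state takes at most $2^S$ values. In the lower bound, its updates and output may be arbitrary measurable functions. They may also depend on the time and on a random seed that is not charged to memory.

The upper bound holds for the following class.

**Assumption 2.1.** There are a known $K\ge1$ and a known ball $\Theta$, centered at $0$ with radius in $[1,K]$, such that:

1. $\ell(\cdot;x)$ is convex and $C^3$. The function $\ell_0$ is finite and convex, and is $Kd$-Lipschitz on $2\Theta$.
2. Some $\theta^*\in\Theta$ satisfies $\mathbb E\nabla\ell(\theta^*;x)=0$, and $\mathbb E\nabla^2\ell(\theta;x)\succeq I/K$ on $\Theta$.
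3. There are seminorms $\|u\|_x=|A(x)u|$, with $A(x)$ a matrix, such that
$$
|\nabla^k\ell(\theta;x)[u_1,\dots,u_k]|\le \|u_1\|_x\cdots\|u_k\|_x\qquad(k=2,3,\ \theta\in2\Theta).
$$
4. For unit vectors $u$ and $\theta\in\Theta$, we have $\mathbb E e^{\|u\|_x^2/K^2}\le2$ and $\mathbb E e^{|u\cdot\nabla\ell(\theta;x)|/K}\le2$.

Sec. 4 gives examples in which $K$ does not depend on $d$. Throughout, we write
$$
H=\mathbb E\nabla^2\ell(\theta^*;x),\qquad \epsilon_i=\min\{1,\sqrt{d/i}\}.
$$
The sampler knows neither $\theta^*$ nor $H$.

## 3. One-Pass Posterior Sampling

We first study what is lost when observations are discarded. We then give a sampler that compensates for the loss.

### 3.1 The Cost of Discarding Data

Let $\sigma(t)=1/(1+e^{-t})$. Consider logistic regression with $x=(a,y)$, loss $\ell(\theta;x)=-\log\sigma(y\,a\cdot\theta)$ and prior $\mathcal N(0,I)$. Let $P_{\theta^*}$ be the law with $y$ uniform on $\{\pm1\}$ and $a\mid y\sim\mathcal N(y\theta^*/2,I)$. The logistic model is then correctly specified, with parameter $\theta^*$.

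**Theorem 3.1.** *Fix $\alpha\in(0,1)$. Let $d$ be sufficiently large and $d^{1+\alpha}\le n\le d^3$. Suppose a one-pass sampler uses $S$ bits and has expected error at most $1/n$ at time $n$, under every $P_{\theta^*}$ with $|\theta^*|\le2$. Then*
$$
S\ \ge\ d^{5/2-\alpha}/\sqrt n .
$$

Intuitively, each observation shifts the posterior by about $\epsilon_n$ standard deviations. The size of the shift is a nonlinear function of $a\cdot\theta^*$. For the first $d$ observations, $\theta^*$ is still largely unknown, and predicting this function later requires keeping nearly $d$ bits about $a$.

If an observation is kept with probability $p$, it must cause a shift of $\epsilon_n/p$ whenever it is kept. That shift distorts the sample unless $p$ is at least of order $\epsilon_n$. About $d\epsilon_n$ of the early observations must therefore survive. The proof, which covers arbitrary encodings, is in the Supplementary Material.

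**Corollary 3.1.** *If $n=\lceil d^\beta\rceil$ with $1<\beta<3$, no sampler with $d^{1+o(1)}$ bits meets the accuracy requirement of Theorem 3.1.*

### 3.2 Sampling with a Sketched Correction

Fix a horizon $N\ge2$ and an accuracy $\delta\in(0,1/2]$. Set
$$
\Lambda=2K\log(N/\delta),\qquad J=\lceil K^3\log N\rceil,\qquad T=\lceil100\log(N/\delta)\rceil .
$$

*Epoch* $e$ consists of the indices $2^e\le i<2^{e+1}$. We expand the $i$th loss around an *anchor* $\theta_i$, which is constant on each epoch. Put
$$
g_i=\nabla\ell(\theta_i;x_i),\qquad H_i=\nabla^2\ell(\theta_i;x_i).
$$
Let $\bar\theta_n$ and $\bar g_n$ be the running means of $\theta_i$ and $g_i$, both initially $0$. Let $H_B$ be the mean of $H_i$ over a set of indices $B$. These matrices are only ever applied to vectors.

The *blocks* of a stretch of $m$ observations are $J$ consecutive intervals $B_1,\dots,B_J$ of length $\lfloor m/J\rfloor$. A routine that uses blocks returns $0$ if $m<J$.

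For $s\in\{1/2,1\}$, we approximate $H^{-s}u$ on a stretch by
$$
\mathrm{Pow}_s(u)=K^{-2s}\sum_{j=0}^J\binom{j+s-1}{j}u_j,\qquad u_0=u,\quad u_j=u_{j-1}-K^{-2}H_{B_j}u_{j-1}.
$$
For $s=1$, this is a stochastic Neumann series, as in Agarwal et al. (2017).

> **Algorithm 1: Reading the stream.** Run the following in parallel.
>
> 1. *Anchors.* Set $\theta_1=0$. In each epoch, start at $0$ and take one gradient step per block. Each step uses the block's mean gradient, step size $K^{-2}$, and projection onto $\Theta$. The result is the next epoch's anchor. Keep each epoch's anchor, together with $\bar\theta_n$ and $\bar g_n$.
> 2. *Center.* Cut epoch $e$ into windows whose length is the largest power of two not exceeding $\min\{2^e,\sqrt{d2^e}\}$. On the window following time $n'$, compute $\bar\theta_{n'}-\mathrm{Pow}_1(\bar g_{n'})$. Let $\hat\theta$ be the latest completed result.
> 3. *Trials.* Each of $T$ independent trials draws $\zeta\sim\mathcal N(0,I)$. It computes $p=\mathrm{Pow}_{1/2}(\zeta)$ on the first half of each epoch, and $p'=H_Bp$ on the second half $B$. It keeps the latest completed pair $(p,p')$.
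> 4. *Probes.* Each trial owns $T$ independent probes. A probe draws $\gamma\sim\mathcal N(0,I)$ and accumulates $\sum_iH_i\gamma$ separately for each epoch. It also holds one pair $(\iota,x_\iota)$. At time $n$, it overwrites this pair by $(n,x_n)$ with probability $1/(nh_n)$, where $h_n=\sum_{i\le n}1/i$.

The last rule is weighted reservoir sampling (Chao, 1982). By induction, $\mathbb P(\iota=i)=1/(ih_n)$ at time $n$. It favors early observations, whose anchors are least accurate.

To sample at time $n$, a trial sets
$$
z=p/\sqrt n,\qquad q=p'/\sqrt n,\qquad v_i=\hat\theta+z/2-\theta_i,
$$
and proposes $\hat\theta+z$. Define the Taylor remainders
$$
\rho_i=\ell(\hat\theta+z;x_i)-\ell(\hat\theta;x_i)-z\cdot g_i-z\cdot H_iv_i .
$$
Since $v_i$ is constant on epochs, each probe can compute
$$
\begin{aligned}
W={}&\ell_0(\hat\theta+z)-\ell_0(\hat\theta)-\tfrac12|\zeta|^2+\sum_{i\le n}(z\cdot g_i+q\cdot v_i)\\
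&+\sum_{i\le n}(z\cdot H_i\gamma-q\cdot\gamma)(\gamma\cdot v_i)+\iota h_n\rho_\iota .
\end{aligned}\tag{1}
$$
Averaging over $\gamma$ and $\iota$ gives the exact identity
$$
\mathbb E[W\mid\zeta,\text{data}]=U_n(\hat\theta+z)-U_n(\hat\theta)-\tfrac12|\zeta|^2=:D(\zeta).\tag{2}
$$

Taylor control variates are standard for stored data (Bardenet et al., 2017; Cornish et al., 2019). Here the quadratic term is itself too large to store, so it is sketched. The vector $q$ cancels most of the sketching noise.

> **Algorithm 2: Drawing a sample.** For each trial, draw $k\sim\mathrm{Poisson}(2)$. Reject if $k>T$. Otherwise compute $W_1,\dots,W_k$ from its first $k$ probes, and accept with probability $\prod_{j\le k}(1-[W_j])/2$. Here $[\cdot]$ denotes clipping to $[-1,1]$. Return the first accepted proposal, or $\hat\theta$ if there is none.

This acceptance rule is the Poisson Bernoulli factory, in the form used by Chen et al. (2026).

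**Theorem 3.2.** *There is an absolute constant $C_0$ such that the following holds under Assumption 2.1. With probability at least $1-\delta$ over the stream, Algorithms 1 and 2 have error at most $\delta$ at every time*
$$
d^3\Lambda^{C_0}\le n\le N.
$$
*They store $\Lambda^{O(1)}$ observations and vectors in $\mathbb R^d$. Each update and each draw takes $\Lambda^{O(1)}$ vector operations and evaluations of $\ell_0$, $\ell$, $\nabla\ell$ or a Hessian-vector product of $\ell$.*

We write $X\lesssim Y$ for $X\le\Lambda^CY$, where $C$ is absolute and independent of $C_0$. Put
$$
R=d\epsilon_n=n\epsilon_n^3=d^{3/2}/\sqrt n ,
$$
so that $R\le\Lambda^{-C_0/2}$.

We need two lemmas, both proved in the Supplementary Material. The first collects the properties of the stream that we use.

**Lemma 3.1.** *If $C_0$ is large enough, then with probability at least $1-\delta$ the following hold for all $n$ in the range of Theorem 3.2 and all $i\le n$.*

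*(a) We have $\|A(x_i)\|_F\lesssim\sqrt d$ and $|\theta_i-\theta^*|+\|\theta_i-\theta^*\|_{x_i}\lesssim\epsilon_i$. If $E_e$ is the part of epoch $e$ up to time $n$, then $\|\sum_{i\in E_e}(H_i-H)\|\lesssim d/\epsilon_{2^e}$.*

*(b) We have $p=M\zeta$ and $p'=H'p$, where $M$ and $H'$ depend only on the data and $\|M-H^{-1/2}\|+\|H'-H\|\lesssim\epsilon_n$.*

*(c) We have $|\hat\theta-\theta^*|+\|\hat\theta-\theta^*\|_{x_i}\lesssim\epsilon_n$ and $|\bar g_n+H(\hat\theta-\bar\theta_n)|\lesssim\sqrt{R/n}$.*

The second lemma shows that the posterior has little mass outside the region where we control it. Let $\phi$ be the standard Gaussian measure.

**Lemma 3.2.** *Let $\psi:\mathbb R^d\to\mathbb R$ be convex with $\psi(0)=0$. Let $G$ be closed, convex and symmetric, with $\phi(G/2)\ge1-\eta$ and $0<\eta\le0.1$. Suppose $|\psi(\zeta)-|\zeta|^2/2|\le1$ on $G$. Then the law $\nu\propto e^{-\psi}$ satisfies*
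$$
\nu(G^c)\le50\eta\,\big(d\log(8d)+\log(1/\eta)\big).
$$

*Proof of Theorem 3.2.* The resource bounds follow from the algorithms. Fix a stream satisfying Lemma 3.1 and a time $n$. Then $\hat\theta$ and $M$ are deterministic, and $M$ is invertible. By (2), the posterior in the coordinate $\zeta$ is proportional to $e^{-D(\zeta)}\phi(d\zeta)$.

Let $\eta=(\delta/N)^5$ and $\xi=\sqrt n\,M^{\mathsf T}(\bar g_n+H(\hat\theta-\bar\theta_n))$, so that $|\xi|\lesssim\sqrt R$. Define
$$
G=\Big\{\zeta:\ \max\big(|\zeta|,\ \max_{i\le n}\|M\zeta\|_{x_i}\big)\le\Lambda^{C_1}\sqrt d,\quad |\xi\cdot\zeta|\le\Lambda^{C_1}\sqrt R\Big\}.
$$
Gaussian concentration gives $\phi(G/2)\ge1-\eta$ for an absolute constant $C_1$. For $\zeta\in G$, we have
$$
|z|+\|z\|_{x_i}\lesssim\epsilon_n,\qquad |q-Hz|\lesssim\epsilon_n^2,\qquad |v_i|\lesssim\epsilon_i .
$$
In particular, $\hat\theta$ and $\hat\theta+z$ lie in $2\Theta$. We now bound the parts of (1) for $\zeta\in G$.

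*The first line.* The prior contributes $\lesssim d\epsilon_n=R$. The other terms equal
$$
\xi\cdot\zeta+\tfrac12\zeta^{\mathsf T}(M^{\mathsf T}HM-I)\zeta+(q-Hz)\cdot\sum_{i\le n}v_i .
$$
Since $\sum_{i\le n}\epsilon_i\le2n\epsilon_n$, their absolute value is $\lesssim\sqrt R+d\epsilon_n+n\epsilon_n^3\lesssim\sqrt R$.

*The stored observation.* Taylor's theorem gives
$$
|\rho_i|\le\tfrac12\|z\|_{x_i}\big(\|\hat\theta-\theta_i\|_{x_i}+\|z\|_{x_i}\big)^2\lesssim\epsilon_n\,d/i .
$$
Hence $|\iota h_n\rho_\iota|\lesssim R$ for every value of $\iota$.

*The sketch.* This term is $W''=\sum_e(u_e\cdot\gamma)(v_{2^e}\cdot\gamma)$, where $u_e=\sum_{i\in E_e}(H_iz-q)$. For each epoch,
$$
|u_e||v_{2^e}|\lesssim\big(d\epsilon_n/\epsilon_{2^e}+2^e\epsilon_n^2\big)\epsilon_{2^e}\lesssim R .
$$
Thus $W''$ has sub-exponential norm $\lesssim R$.

For large $C_0$, these bounds give $|W-W''|\le1/2$ and $\mathbb E e^{\Lambda^5|W''|}\le2$. Let $\tilde D(\zeta)=\mathbb E\big[[W]\mid\zeta\big]$. It follows that
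$$
|D|\le1\quad\text{and}\quad|D-\tilde D|\le\eta\qquad\text{on }G.\tag{3}
$$

Suppose for the moment that each trial has unlimited probes. Given $\zeta$, it is accepted with probability
$$
\sum_{k\ge0}e^{-2}\frac{2^k}{k!}\Big(\frac{1-\tilde D(\zeta)}2\Big)^k=e^{-1-\tilde D(\zeta)}\ge e^{-2}.
$$
The accepted value of $\zeta$ therefore has law proportional to $e^{-\tilde D}\phi$. This law gives $G^c$ mass at most $e^2\eta$.

Lemma 3.2, applied to $\psi=D+|\zeta|^2/2$, shows that the posterior gives $G^c$ mass at most $N\eta$. By (3), the two laws conditioned on $G$ have density ratio in $[e^{-2\eta},e^{2\eta}]$. The distance between the two laws is thus $O(N\eta)$, which is at most $\delta/2$.

Finally, the probability that all trials fail, or that some trial draws $k>T$, is at most $(1-e^{-2})^T+Te^{4-T}\le\delta/2$. ∎

### 3.3 One-Pass Sampling in Practice

Theorem 3.2 counts real numbers, whereas Theorem 3.1 counts bits. The following proposition, proved in the Supplementary Material, connects them.

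**Proposition 3.1.** *Consider logistic regression with prior $\mathcal N(0,I)$, under Assumption 2.1. The sampler has an implementation using $d\Lambda^{O(1)}$ bits that satisfies the guarantee of Theorem 3.2 with error $2\delta$.*

#### Computational Complexity

A Hessian-vector product costs a constant multiple of a gradient under automatic differentiation. For regression models with bounded $K$, the total time is therefore $nd\,\mathrm{polylog}(N/\delta)$, which is nearly the time needed to read the data. We have not optimized the logarithmic factors.

A draw may be requested at any fixed time in the stated range. Draws from the same state are dependent. Independent copies of the sampler give conditionally independent draws.

#### Connection to SGHMC

SGHMC offsets the covariance of the gradient noise, which it must estimate or neglect. Algorithm 2 uses only unbiasedness and a bound on the noise, so it needs no covariance estimate or Gaussian approximation of that noise.

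Corollary 3.1 applies to one-pass SGHMC with diagonal mass and friction matrices, stored with polylogarithmically many bits per entry. Below the cubic threshold, no choice of friction, step sizes or diagonal noise estimate attains error $1/n$ across the family $P_{\theta^*}$.

## 4. Examples

### 4.1 Regression with Sub-Gaussian Features

Suppose $a\cdot u$ has bounded sub-Gaussian norm for all unit $u$, and $\mathbb E aa^{\mathsf T}\succeq cI$. Suppose also that the population loss is minimized in a known ball $\Theta$ of bounded radius. Take $\|u\|_x=|a\cdot u|$.

The logistic loss has its first three scalar derivatives bounded by $1$. This gives conditions 3 and 4 of Assumption 2.1. For $\theta\in\Theta$ and a sufficiently large constant $t$, Cauchy-Schwarz gives
$$
\mathbb E[\sigma'(a\cdot\theta)(a\cdot u)^2]\ge\sigma'(t)\,\mathbb E\big[(a\cdot u)^2;\ |a\cdot\theta|\le t\big]\ge c\,\sigma'(t)/2 .
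$$
So the assumption holds with $K$ independent of $d$, for either prior $\mathcal N(0,I)$ or $\mathcal N(0,I/d)$. The labels need not follow the logistic model.

Linear regression with sub-Gaussian responses also qualifies. Its directional gradients are products of sub-Gaussian variables, and its third derivative vanishes.

### 4.2 The Threshold for Logistic Regression

The laws $P_{\theta^*}$ with $|\theta^*|\le2$ satisfy these conditions uniformly. We combine Theorem 3.1 with Proposition 3.1, taking $N=n$ and $\delta=1/(3n)$.

**Corollary 4.1.** *Let $n=\lceil d^\beta\rceil$ for fixed $\beta$. Let $S_\beta(d)$ be the fewest bits with which a one-pass sampler has expected error at most $1/n$ under every $P_{\theta^*}$ with $|\theta^*|\le2$. As $d\to\infty$,*
$$
S_\beta(d)\ge d^{(5-\beta)/2-o(1)}\quad\text{if }1<\beta<3,\qquad
S_\beta(d)\le d\,(\log d)^{O(1)}\quad\text{if }\beta>3 .
$$

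## 5. Conclusion

For regular log-concave models, one pass and near-linear memory suffice for a highly accurate posterior draw once the sample size exceeds $d^3$ by a polylogarithmic factor. Logistic regression shows that this exponent is necessary. We have not determined the exact memory requirement below the threshold, where we prove only a lower bound. Our upper bound also relies on convexity and independent observations. Removing these assumptions would be the next step toward the neural network and matrix factorization posteriors that motivated SGHMC.

# Supplementary Material

## A. Background on Concentration

Bernstein's inequality (Vershynin, 2018) bounds a sum of $m$ independent centered variables with sub-exponential norm at most $\kappa$ by $C\kappa(\sqrt{mt}+t)$, except with probability $2e^{-t}$.

Let $B$ be an interval of $m$ indices, and let $\theta,\theta'\in\Theta$ be independent of its observations. Expectations below are conditional on $\theta$ and $\theta'$. For $d\le N$, each of the following fails with probability at most $(\delta/N)^{10}$.

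- **(F1)** We have $|\sum_{i\in B}(\nabla\ell(\theta;x_i)-\mathbb E\nabla\ell(\theta;x))|\lesssim\sqrt{dm}$. This is Bernstein's inequality in each coordinate.
- **(F2)** Let $\tilde H_i$ be the mean of $\nabla^2\ell(\cdot;x_i)$ on the segment $[\theta,\theta']$. Then $\|\sum_{i\in B}(\tilde H_i-\mathbb E\tilde H_i)\|\lesssim\sqrt{dm}+d$. This is Bernstein's inequality for the quadratic forms on a $1/4$-net of the sphere with at most $9^d$ points.
- **(F3)** If $u$ is independent of $x_i$, then $\|u\|_{x_i}\lesssim|u|$. This is Markov's inequality.

We also use two Gaussian inequalities. An $m\times d$ standard Gaussian matrix has norm at most $\sqrt m+\sqrt d+t$, except with probability $e^{-t^2/2}$. A polynomial $P$ of degree $j$ satisfies $\|P\|_{L^k(\phi)}\le k^{j/2}\|P\|_{L^2(\phi)}$ for $k\ge2$, by hypercontractivity (O'Donnell, 2014).

We write $\Gamma_n=\sum_{i\le n}\nabla\ell(\theta^*;x_i)$.

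## B. Proof of Theorem 3.1

In this section, $\lesssim$ hides a power of $\log d$, and constants may depend on $\alpha$. An event is *overwhelming* if it fails with probability $d^{-\omega(1)}$. We use (F1) and (F2) with $N=n$ and $\delta=e^{-\log^2d}$. The test statistics below have polynomially bounded fourth moments, so the exceptional events contribute negligibly to their first two moments.

### B.1 The Test Statistic

Draw $\theta^*\sim\mathcal N(0,I/d)$, and let $\chi$ be the indicator of $|\theta^*|\le2$. Given $\theta^*$, the vectors $b_j=y_ja_j$ are i.i.d. $\mathcal N(\theta^*/2,I)$. The labels are independent of $\theta^*$ and of these vectors, and the posterior depends only on the $b_j$.

Pair the observations by writing
$$
b_{2i-1}=s_i+w_i/\sqrt2,\qquad b_{2i}=s_i-w_i/\sqrt2 .
$$
The $w_i$ are standard Gaussian and independent of $\theta^*$ and all the $s_j$. Define
$$
u=\theta^*-\mathbb E[\theta^*\mid s_1,\dots,s_d].
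$$
Gaussian conditioning shows that $u\sim\mathcal N(0,\frac2{3d}I)$, independently of $s_1,\dots,s_d$.

The odd part of $t\mapsto\sigma(t-1/2)$ is bounded and nonzero, so it is not a polynomial. It therefore has infinitely many nonzero Hermite coefficients. Fix an odd integer $r\ge10/\alpha$ such that
$$
\mathbb E\,\sigma^{(r)}(g-1/2)\ne0,\qquad g\sim\mathcal N(0,1).\tag{4}
$$

Split the coordinates into groups $0,\dots,r$ of nearly equal size. Let $v^{(j)}$ denote the projection of a vector $v$ onto group $j$. Let $L$ be a sufficiently large power of $\log d$. For a candidate sample $\theta$ and $i\le d$, put
$$
Y=\chi\,\frac{\theta-\theta^*}{\epsilon_n}\,\mathbf 1\{|\theta-\theta^*|\le L\epsilon_n\},
$$
$$
F_i=\prod_{j=1}^r w_i^{(j)}\cdot u^{(j)},\qquad V_i=F_iw_i^{(0)},\qquad \Xi_i=V_i\cdot Y .
$$
We compare $\sum_{i\le d}\mathbb E\,\Xi_i$ under the exact posterior and under the sampler.

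### B.2 Two Properties of the Posterior

Let $\theta\sim\pi_n$. Write $\bar Y=\mathbb E[Y\mid\theta^*,\text{data}]$ and $Z=-\chi H^{-1}\Gamma_n/\sqrt{nd}$. We claim that
$$
\mathbb E|\bar Y-Z|^2\to0,\qquad\text{and}\qquad |\Xi_i|\lesssim1\ \text{ with overwhelming probability.}\tag{5}
$$
Fix $|\theta^*|\le2$. The eigenvalues of $H$ then lie between two positive constants. The bounds below hold with overwhelming probability.

*Curvature.* Let $X_B$ be the matrix with rows $b_j$ for $j\in B$. The Gaussian norm bound and a union bound give $\|X_B\|^2\le C(d+|B|\log n)$ for all $B\subseteq\{1,\dots,n\}$.

Put $\omega=d^{-\alpha/4}$, so that $\epsilon_n\le\omega^2$. If $|\Delta|\le\omega$, then $B=\{j:|b_j\cdot\Delta|>\sqrt\omega\}$ has size $\lesssim n\omega$. We use boundedness of $\sigma'$ on $B$, its Lipschitz property off $B$, and (F2) at $\theta^*$. This gives
$$
\sup_{|\Delta|\le\omega}\|\nabla^2U_n(\theta^*+\Delta)-nH\|\lesssim n\sqrt\omega .\tag{6}
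$$
Also, $\|\nabla^2U_n\|\lesssim n$ everywhere.

*Localization.* By (F1), $\nabla U_n(\theta^*)=\theta^*+\Gamma_n$ has norm $\lesssim\sqrt{nd}$. Hence (6) gives
$$
U_n(\theta^*+\Delta)-U_n(\theta^*)\ge cdL^2\qquad\text{when }|\Delta|=L\epsilon_n .
$$
By convexity, the difference is at least $cdL|\Delta|/\epsilon_n$ beyond this radius.

The ball $|\Delta|\le1/n$ contributes at least $e^{-Cd\log d}$ to $\int e^{-U_n+U_n(\theta^*)}$. Writing $\Delta=\theta-\theta^*$, we conclude that
$$
\mathbb E_{\pi_n}\big[1+|\Delta|;\ |\Delta|>L\epsilon_n\big]\le e^{-d}.\tag{7}
$$

*The mean.* Expand the identity $\mathbb E_{\pi_n}\nabla U_n=0$ around $\theta^*$. By (6) and (7),
$$
|\mathbb E_{\pi_n}\Delta+H^{-1}\Gamma_n/n|\lesssim\sqrt\omega\,\epsilon_n .
$$
Thus $|\bar Y-Z|\lesssim\sqrt\omega$, which proves the first claim in (5).

*A single pair.* Let $\pi^-$ be the posterior without pair $i$. Applying (7) to it gives $\mathbb E_{\pi^-}|\theta|\le3$. The function $b\mapsto\mathbb E_{\pi^-}|b\cdot\theta|$ is therefore $3$-Lipschitz and has bounded mean. It is at most $\log d$ at both omitted observations.

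By Jensen's inequality, the likelihood of the pair has $\pi^-$-mean at least $d^{-C}$. This likelihood is at most $1$, so $\pi_n\le d^C\pi^-$.

Under $\pi^-$, the vector $Y$ is independent of $w_i$. Hence $|w_i^{(0)}\cdot Y|>L\log d$ has probability at most $2e^{-(\log d)^2/2}$, which remains negligible after multiplication by $d^C$. Since $|F_i|\lesssim1$ with overwhelming probability, the second claim follows.

### B.3 The Statistic Under the Posterior

The vector $V_i$ has mean zero when only $w_i$ is averaged. It is also even in $w_i$, because $r$ is odd. Only its own pair therefore contributes to its correlation with $Z$, and
$$
\mathbb E[V_1\cdot Z]=\frac2{\sqrt{nd}}\,\mathbb E\big[\chi F_1\,\sigma(-b_1\cdot\theta^*)\ w_1^{(0)}\cdot H^{-1}b_1\big].
$$

On the orthogonal complement of $\theta^*$, the matrix $H$ acts as the scalar $\mathbb E[\sigma'(b_1\cdot\theta^*)\mid\theta^*]$. This scalar converges in probability to a positive constant. Since $b_1=s_1+w_1/\sqrt2$, the variable $\chi\,w_1^{(0)}\cdot H^{-1}b_1/d$ converges in $L^2$ to a positive constant as well.

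Gaussian integration by parts along the orthogonal vectors $u^{(1)},\dots,u^{(r)}$ gives
$$
\mathbb E[\chi F_1\sigma(-b_1\cdot\theta^*)]
=\mathbb E\Big[\chi\,\sigma^{(r)}(-b_1\cdot\theta^*)\prod_{j=1}^r\frac{-u^{(j)}\cdot\theta^*}{\sqrt2}\Big].
$$
Here $u^{(j)}\cdot\theta^*\to2/(3(r+1))$ in every $L^p$, and $-b_1\cdot\theta^*$ converges in law to $\mathcal N(-1/2,1)$. By (4), the limit is nonzero. With $V=\sum_{i\le d}V_i$, we obtain
$$
|\mathbb E[V\cdot Z]|\ge c\,d\epsilon_n .
$$

We next replace $Z$ by $\bar Y$. Their difference is symmetric in the $n_2=\lfloor n/2\rfloor$ pairs. In $\mathbb E[V\cdot(\bar Y-Z)]$, we may therefore replace $V$ by its average $V^{\rm sym}$ over all permutations of the pairs.

This average is a sum of $n_2$ terms, one for each $w_i$. Given $\theta^*$ and all the $s_j$, the terms are independent and centered. By Jensen's inequality, each has second moment at most $(d/n_2)^2\,\mathbb E|V_1|^2$. Since $\mathbb E|V_1|^2\le Cd$,
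$$
\mathbb E|V^{\rm sym}|^2\le Cd^3/n=C(d\epsilon_n)^2 .
$$
Cauchy-Schwarz and (5) show that the replacement costs $o(d\epsilon_n)$. Under the exact posterior, we thus have
$$
\Big|\sum_{i\le d}\mathbb E\,\Xi_i\Big|\ge c\,d\epsilon_n .\tag{8}
$$

### B.4 The Statistic Under the Sampler

Now let $\theta$ be the sampler's output, and write $\hat{\mathbb E}$ for the corresponding expectation. Let $Q$ be its state after $2d$ observations. Let $\mathcal C$ consist of $s_1,\dots,s_d$, all labels, and the random seed.

Given $\mathcal C$, the state $Q$ is a function of $w_1,\dots,w_d$. These vectors are independent of $\theta^*$ and of the later observations. Consequently, given $(\mathcal C,Q)$, each $w_i$ with $i\le d$ is independent of $(u,Y)$. Moreover, $u$ still has law $\mathcal N(0,\frac2{3d}I)$.

Let $f_i$ be the density of $w_i$ given $(\mathcal C,Q)$, relative to $\phi$. Put
$$
k=d^{1-\alpha/2},\qquad \mathcal A_i=\{f_i(w_i)>e^k\}.
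$$
Since $f\log f-f+1\ge0$, the mutual information satisfies $I(w_i;Q\mid\mathcal C)\ge(k-1)\mathbb P(\mathcal A_i)$. Independence of the $w_i$ then gives
$$
\sum_{i\le d}\mathbb P(\mathcal A_i)\le\frac{I(w_1,\dots,w_d;Q\mid\mathcal C)}{k-1}\le\frac S{k-1}.\tag{9}
$$

Off $\mathcal A_i$, we use hypercontractivity, as is common in one-way communication bounds (Gavinsky et al., 2007). Define
$$
\mathcal T_i=\mathbb E\big[w_i^{(0)}\otimes\cdots\otimes w_i^{(r)};\ \mathcal A_i^c\ \big|\ \mathcal C,Q\big].
$$
Its Frobenius norm equals $\int Pf_i\mathbf 1\{f_i\le e^k\}\,d\phi$ for some multilinear polynomial $P$ of degree $r+1$ with $\|P\|_{L^2(\phi)}=1$. Hölder's inequality yields
$$
\|\mathcal T_i\|_F\le\Big(\int|P|^kf_i\mathbf 1\{f_i\le e^k\}\,d\phi\Big)^{1/k}\le e\,k^{(r+1)/2}.
$$
By conditional independence and $|Y|\le L$,
$$
|\hat{\mathbb E}[\Xi_i;\mathcal A_i^c]|\le L\,\mathbb E\big|\mathcal T_i[\,\cdot\,,u^{(1)},\dots,u^{(r)}]\big|\le eL\,d^{-r/2}k^{(r+1)/2}\lesssim d^{-2}.\tag{10}
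$$
The last step uses $r\ge10/\alpha$.

It remains to use the accuracy of the sampler. On $\{\chi=1\}$, the two joint laws of $(\theta^*,\text{data},\theta)$ are within total variation $1/n$. Under either law, $|\Xi_i|\le L|F_i||w_i|\lesssim\sqrt d$ with overwhelming probability. Together with the second claim in (5), this gives
$$
|\hat{\mathbb E}\,\Xi_i-\mathbb E\,\Xi_i|\lesssim\sqrt d/n,\qquad
\hat{\mathbb E}[|\Xi_i|;\mathcal A_i]\lesssim\mathbb P(\mathcal A_i)+\sqrt d/n .
$$

Combining these bounds with (8), (9) and (10), we obtain
$$
d\epsilon_n\lesssim S/k+1/d+d\epsilon_n/\sqrt n .
$$
Because $d\epsilon_n\ge1$, the last two terms are negligible. Hence $d^{5/2-\alpha/2}/\sqrt n\lesssim S$, which proves the theorem for large $d$. ∎

## C. Proof of Lemma 3.1

We use (F1), (F2) and (F3) at most $N^4$ times, so all uses succeed together with probability at least $1-\delta$. On $\Theta$, the population Hessian lies between $I/K$ and $K^2I$, and has Lipschitz constant $\lesssim1$.

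*Anchors.* The projected population gradient step fixes $\theta^*$ and contracts $\Theta$ by the factor $1-K^{-3}$. By (F1), the error after $J$ noisy steps in epoch $e$ is $\lesssim1/N+\sqrt{d/2^e}$. The error is also at most $2K$, which covers the epochs shorter than $J$. Thus $|\theta_i-\theta^*|\lesssim\epsilon_i$.

Applying (F3) to $\theta_i-\theta^*$ and to the coordinate vectors gives the two seminorm bounds in (a).

*Hessians.* Let $B$ be an interval of length $m$ in epoch $e$. Its anchor is determined before $B$, and $m\epsilon_{2^e}\le\sqrt{dm}$. So (F2) gives
$$
\Big\|\sum_{i\in B}(H_i-H)\Big\|\lesssim\sqrt{dm}+d .\tag{11}
$$
This proves the rest of (a). The same bound holds when $H_i$ is replaced by the mean Hessian $\tilde H_i$ on $[\theta^*,\theta_i]$.

*Matrix powers.* The binomial series gives
$$
H^{-s}=K^{-2s}\sum_{j\ge0}\binom{j+s-1}{j}(I-H/K^2)^j .
$$
Its coefficients lie in $(0,1]$, and its terms beyond $J$ have total norm at most $K^3/N$.

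Consider a stretch within one epoch whose length $m$ exceeds $d$ by a sufficiently large power of $\Lambda$. By (11) and convexity, $0\preceq H_{B_j}\preceq2K^2I$. Each factor $I-H_{B_j}/K^2$ therefore has norm at most $1$. Telescoping the products shows that the matrix of $\mathrm{Pow}_s$ is within $\lesssim\sqrt{d/m}$ of $H^{-s}$.

Each half of the latest completed epoch has length at least $n/8$. This and (11) prove (b).

*The center.* Put $\tilde\theta_n=\theta^*-H^{-1}\Gamma_n/n$. By (F1), $|\tilde\theta_n-\theta^*|\lesssim\epsilon_n$.

We have $g_i-\nabla\ell(\theta^*;x_i)=\tilde H_i(\theta_i-\theta^*)$. Replacing $\tilde H_i$ by $H$ costs $\lesssim d$ per epoch, by (11). Summing over epochs gives
$$
|\bar g_n+H(\tilde\theta_n-\bar\theta_n)|\lesssim d/n .\tag{12}
$$
Since $|\bar\theta_n-\theta^*|\lesssim\epsilon_n$, it follows that $|\bar g_n|\lesssim\epsilon_n$. These bounds hold at every time between $d$ and $N$.

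The latest completed window has length $m\asymp\sqrt{dn}$. It follows a time $n'\ge n/2$ with $n-n'=O(m)$. Apply (12) at $n'$, the bound for $\mathrm{Pow}_1$, and (F1). We get
$$
|\hat\theta-\tilde\theta_{n'}|\lesssim\sqrt{d/m}\,\epsilon_n+d/n,\qquad
|\tilde\theta_n-\tilde\theta_{n'}|\lesssim\sqrt{dm}/n .
$$
Hence
$$
|\hat\theta-\tilde\theta_n|\lesssim(d/n)^{3/4}=\sqrt{R/n}.
$$
With (12), this proves both Euclidean bounds in (c).

For the seminorm bound, split $\hat\theta-\theta^*$ into three parts:

- The part $\hat\theta-\tilde\theta_n$ has $x_i$-seminorm $\lesssim\sqrt d\sqrt{R/n}\le\epsilon_n$.
- The contribution of $x_i$ to $\tilde\theta_n-\theta^*$ has $x_i$-seminorm $\lesssim d/n\le\epsilon_n$.
- The rest is independent of $x_i$ and has Euclidean norm $\lesssim\epsilon_n$, so (F3) applies. ∎

## D. Proof of Lemma 3.2

Any symmetric slab containing $G/2$ has Gaussian measure at least $0.9$, and hence half-width at least $1$. So $G$ contains the ball of radius $2$. On the boundary of that ball, $\psi\ge1$. Convexity then gives $\psi(\zeta)\ge|\zeta|/2$ for $|\zeta|\ge2$.

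Let $t=2(d\log(8d)+\log(1/\eta))$. We have
$$
\int e^{-\psi}\ge0.9\,e^{-1}\sqrt{2\pi}>\tfrac12,\qquad \int e^{-|\zeta|/4}\,d\zeta\le(8\sqrt d)^d .
$$
Therefore
$$
\nu((tG)^c)\le\nu(|\zeta|>2t)\le2e^{-t/2}(8\sqrt d)^d\le2\eta .
$$

By the Prékopa-Leindler inequality, $s\mapsto\log\nu(sG)$ is concave. It follows that
$$
\nu(tG\setminus G)\le\log\frac{\nu(tG)}{\nu(G)}\le2t\log\frac{\nu(G)}{\nu(G/2)}\le2t\,\frac{e^2\eta}{1-\eta}.
$$
Adding the two bounds proves the lemma. ∎

## E. Proof of Proposition 3.1

We store every number with $\Lambda^C$ bits on each side of the binary point.

First round the anchor computation, always toward zero so that its iterates remain in $\Theta$. This adds at most $1/N$ to the anchor error. The anchors still depend only on earlier observations. Lemma 3.1 and Theorem 3.2 therefore hold for the exact-arithmetic sampler that uses these rounded anchors. We compare the fully rounded sampler with this one.

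Fix a stream satisfying Lemma 3.1, so that $|a_i|\lesssim\sqrt d$. Let $\eta=(\delta/N)^5$. Except with probability $\eta$, all the vectors $\zeta$ and $\gamma$ have norm at most $N$.

Every other stored quantity is computed in $O(J)$ stages. Each stage sums at most $N$ terms and applies linear maps of norm $N^{O(1)}$. Rounding errors thus grow by at most $N^{O(J)}=2^{\Lambda^{O(1)}}$. For the logistic loss and Gaussian prior, (1) is $N^{O(1)}$-Lipschitz in the stored quantities on the relevant range, including the stored feature vector.

For large $C$, each proposal and each $W_j$ therefore changes by at most $\eta^2$. We can couple the two samplers so that their outputs are within $\eta^2$, except with probability $\eta+T^2\eta^2$.

Finally, add independent $\mathcal N(0,\eta^2I)$ noise to the output. Points within $\eta^2$ of each other then give laws within total variation $\eta$.

Since $\nabla^2U_n\preceq N^3I$ and $\mathbb E_{\pi_n}\nabla U_n=0$, translating $\pi_n$ by a vector $h$ costs at most $N^3|h|^2/2$ in relative entropy. By Pinsker's inequality, the added noise changes $\pi_n$ by at most $N^2\eta$ in total variation. All the additional errors sum to less than $\delta$. ∎
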